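\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\HH{\mathcal{H}}
\def\NN{\mathcal{N}}
\def\BB{\mathcal{B}}
\def\LL{\mathcal{L}}
\def\JJ{\mathcal{J}}
\def\KK{\mathcal{K}}
\def\OO{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Attainable sets of degenerate parabolic equations\\ with one bilinear control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the states that can be attained exactly by the equation
\begin{equation*}
u_t-(x^{\alpha}u_x)_x+p(t)x^{2-\alpha}u=0,\qquad t>0,\ x\in(0,1),
\end{equation*}
with $\alpha\in[0,2)$, a Dirichlet condition at $x=1$, the usual condition at the degenerate end, and one real control $p\in L^2_{loc}$. We exhibit a Hilbert space $\HH$, defined by holomorphic extension to a square, which contains every state attained at a positive time. Let $\NN\subset\HH$ be the hyperplane $u_x(1)=0$. For every initial state in $L^2(0,1)$, the attainable states outside $\NN$ form an open subset of $\HH$, and each of them can be attained in arbitrarily short time. Moreover, either the attainable set is nowhere dense in $L^2(0,1)$, or every element of $\HH\setminus\NN$ can be attained at every prescribed time $T>0$. The second case occurs for a dense $G_\delta$ set of initial states, all of which change sign. We also prove local exact controllability, with targets in $\HH$, around every eigensolution.

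\medskip\noindent\textbf{Keywords:} bilinear control, attainable set, degenerate parabolic equations, Bergman spaces, Bessel functions
\end{abstract}

\section{Introduction}
Diffusion coefficients that vanish at the boundary appear in models from genetics and climatology. In one space dimension, the action of additive controls on such equations has been studied in depth (see \cite{cmv}). Much less is known when the control is a single function of time that multiplies the state. This paper deals with the system
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
u_t-(x^{\alpha}u_x)_x+p(t)x^{2-\alpha}u=0,& t>0,\ x\in(0,1),\\[1mm]
u(t,1)=0,\quad
\left\{\begin{array}{ll}u(t,0)=0&\text{if }\alpha\in[0,1),\\
(x^{\alpha}u_x)(t,0)=0&\text{if }\alpha\in[1,2),\end{array}\right.\\[3mm]
u(0,\cdot)=u_0\in L^2(0,1),
\end{array}\right.
\end{equation}
considered by Cannarsa and Urbani \cite{cu}. States and controls are real valued. We are interested in the attainable sets
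\begin{equation*}
S_T(u_0)=\{u(T;u_0,p):p\in L^2(0,T)\},\qquad S(u_0)=\bigcup_{T>0}S_T(u_0).
\end{equation*}

By a theorem of Ball, Marsden and Slemrod \cite{bms}, $S(u_0)$ has no interior point in $L^2(0,1)$. For conservative equations, this obstruction depends on the choice of the state space. Near the ground state, the attainable set contains an open subset of a suitable Sobolev space (or of its unit sphere) for the Schr\"odinger equation \cite{bl}, the wave equation \cite{b11} and degenerate wave equations \cite{cmu}, under assumptions on the potential and on the time.

For parabolic equations, the theory has concentrated on special targets. Local superexponential stabilizability to the ground state solution was proved for abstract equations in \cite{acu}, and for \eqref{sys} with $\alpha<3/2$ in \cite{cu}. Local and semi-global exact controllability to eigensolutions was obtained in \cite{acu2} (see also \cite{bm}). On the circle, several scalar controls steer positive states to the ground state solution in small time \cite{dpu}. More general targets are reached approximately in \cite{dpu} and, with controls depending also on $x$, in \cite{kh}. These works do not say which states can be attained exactly, or in which space the attainable set has interior points.

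For the heat equation with \emph{additive} boundary controls, the corresponding problem has been solved. After the contributions \cite{mrr,de,hkt,o,knt}, Hartmann and Orsoni \cite{ho} showed that the states reachable on $(-1,1)$ with $L^2$ Dirichlet controls form the Bergman space of the square
\begin{equation*}
Q=\{z\in\CC:|\re z|+|\im z|<1\}.
\end{equation*}
The Bergman space $\BB(\Omega)$ of an open set $\Omega\subset\CC$ consists of the holomorphic functions in $L^2(\Omega)$. Boundary control of perturbed and semilinear heat equations is treated in \cite{lr,elt,ets}. We shall use the following result on separation of singularities.

\begin{thm}[\cite{ho}]\label{HO}
Let $P_1,\dots,P_4$ be the open half-planes whose intersection is $Q$. Every element of $\BB(Q)$ is the restriction of a sum $f_1+\dots+f_4$ with $f_i\in\BB(P_i)$.
\end{thm}

Our goal is to describe the attainable sets of \eqref{sys} for all $\alpha\in[0,2)$. Let $\HH$ be the space of the real functions
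\begin{equation*}
u(x)=x^{(1-\alpha)_+}f\big(x^{1-\alpha/2}\big),\qquad f\in H^4(Q)\text{ even and holomorphic},
\end{equation*}
such that $u(1)=(x^\alpha u_x)_x(1)=0$, and let $\NN=\{u\in\HH:u_x(1)=0\}$. We prove that $S(u_0)\subset\HH$ and that $S(u_0)\setminus\NN$ is open in $\HH$, for every $u_0$. We also prove local exact controllability around each eigensolution, in any time and with targets in $\HH$. This is a parabolic counterpart of \cite{bl}. The main conclusion is global: for $u_0$ in a dense $G_\delta$ subset of $L^2(0,1)$,
\begin{equation}\label{glob}
\HH\setminus\NN\subset S_T(u_0)\subset(\HH\setminus\NN)\cup\KK\qquad\forall\,T>0,
\end{equation}
where $\KK$ is a countable union of compact subsets of $\NN$. For every other $u_0$, the set $S(u_0)$ is nowhere dense in $L^2(0,1)$. Thus approximate controllability from $u_0$ in unrestricted time already implies exact controllability to $\HH\setminus\NN$ in every time. Some restriction on $u_0$ is unavoidable, because nonnegative states remain nonnegative.

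The starting point is a computation in \cite{cu}, which expresses the coefficients of $x^{2-\alpha}$ between eigenfunctions by their derivatives at $x=1$. It suggests that $p$ acts like a boundary control, multiplied by the flux $u_x(t,1)$. We make this precise along arbitrary trajectories. In doing so we follow an idea of Ervedoza, Le Balc'h and Tucsnak \cite{elt} and use the reachable space of the linear problem as a state space. The global part uses the fact that $x^{2-\alpha}$ is a quadratic potential in the variable $x^{1-\alpha/2}$. Beauchard and Pozzoli \cite{bp} showed, for Schr\"odinger equations in the whole space, that such a potential produces dilations and hence contractions of time. We adapt their idea to a parabolic equation with a boundary. Dilations then allow us to magnify the behavior of $u_0$ near the degenerate point, which for a generic $u_0$ reproduces every eigenfunction.

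The paper has two further sections. Section \ref{s2} contains the reduction to a radial equation, the linear theory and the regularity of solutions. The main result is stated and proved in section \ref{s3}.

\section{Preliminaries}\label{s2}
\subsection{Weak and strong degeneracy}
Let $\alpha\in[0,2)$ and set
\begin{equation*}
k_\alpha=\frac{2-\alpha}{2},\qquad\nu=\frac{|1-\alpha|}{2-\alpha},\qquad d=2\nu+2\geq2,\qquad\LL=\partial_r^2+\frac{d-1}{r}\partial_r.
\end{equation*}
Let $j_{\nu,1}<j_{\nu,2}<\dots$ be the positive zeros of the Bessel function $J_\nu$. The self-adjoint operator $-(x^\alpha u_x)_x$ in \eqref{sys} has the eigenvalues $k_\alpha^2j_{\nu,k}^2$ and the complete system of eigenfunctions $x^{(1-\alpha)/2}J_\nu(j_{\nu,k}x^{k_\alpha})$ (see \cite[section 2]{cu}). The substitution
\begin{equation}\label{subs}
u(x)=\sqrt{k_\alpha}\,x^{(1-\alpha)_+}f(r),\qquad r=x^{k_\alpha},
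\end{equation}
is a unitary map from $L^2(0,1)$ onto $X=L^2((0,1),r^{d-1}dr)$. It transforms this operator into $k_\alpha^2A$, where
\begin{equation*}
A=-\LL,\qquad D(A)=\{f\in V:\LL f\in X\},\qquad V=\{f\in X:f'\in X,\ f(1)=0\}.
\end{equation*}
Here $V$ is the form domain of $A$, and $C_c^\infty(0,1)$ is dense in $V$ because $d\geq2$. The eigenvalues and normalized eigenfunctions of $A$ are
\begin{equation*}
\lambda_k=j_{\nu,k}^2,\qquad\varphi_k(r)=\frac{\sqrt2\,r^{-\nu}J_\nu(j_{\nu,k}r)}{|J_\nu'(j_{\nu,k})|},\qquad\text{so that }|\varphi_k'(1)|=\sqrt{2\lambda_k}.
\end{equation*}
After multiplying time by $k_\alpha^2$ and dividing the control by $k_\alpha^2$, system \eqref{sys} becomes, in both the weakly and the strongly degenerate case,
\begin{equation}\label{eq}
u'+Au+p(t)Bu=0,\qquad Bf=r^2f.
\end{equation}
From now on we work with \eqref{eq}. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $X$. We write $U_p(t,s)$ for the propagator of \eqref{eq} and $\psi_j(t)=e^{-\lambda_jt}\varphi_j$ for the eigensolutions.

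The operator $Gf=rf'+\frac d2f$ is skew-symmetric on $V$, and
\begin{equation}\label{comm}
\LL B-B\LL=4G,\qquad e^{-aB}\LL e^{aB}=\LL+4aG+4a^2B\quad(a\in\RR).
\end{equation}
In particular, $B$ is bounded on $D(A)$. Applying maximal $L^2$ regularity first in $X$, and then in $D(A)$ from a time at which $u(t)\in D(A)$, we see that every mild solution on $[0,T]$ satisfies
\begin{equation}\label{reg}
u\in H^1(\varepsilon,T;D(A))\cap L^2(\varepsilon,T;D(A^2))\qquad\forall\,\varepsilon\in(0,T).
\end{equation}

We shall use the classical lens transform, which removes a quadratic potential (see \cite{b08,bp} for its use in control). Let
\begin{equation*}
a'=4a^2-p,\qquad\rho'=4a\rho,\qquad\tau'=\rho^2,\qquad(a,\rho,\tau)(t_0)=(0,1,0).
\end{equation*}
The solution exists and satisfies $2/3\leq\rho\leq3/2$ for $|t-t_0|\leq\delta$, where $\delta>0$ depends only on $\|p\|_{L^2}$. If
\begin{equation}\label{lens}
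Y(t,r)=\rho(t)^{d/2}e^{a(t)r^2}v(\tau(t),\rho(t)r),
\end{equation}
then \eqref{comm} gives $Y_t-\LL Y+pr^2Y=\rho^{2+d/2}e^{ar^2}(v_\tau-\LL v)(\tau,\rho r)$.

\begin{lem}\label{uc}
Let $u$ solve \eqref{eq} on $[0,T]$. If $u_r(t,1)=0$ for all $t$ in a nonempty open interval, then $u\equiv0$.
\end{lem}
\begin{proof}
Take $t_0$ in the interval and extend $u$ by zero to $r>1$. For $t$ near $t_0$, the extension solves the equation for all $r>0$. By \eqref{lens} it corresponds to a solution of $v_\tau=\LL v$ that vanishes for large $r$. Such a solution is real analytic in $r>0$, so $u(t_0)=0$.

It remains to use backward uniqueness. As long as $u\neq0$, the quotient $\Lambda=\langle Au,u\rangle/\|u\|^2$ satisfies
\begin{equation*}
\Lambda'=-2\,\frac{\|(A-\Lambda)u\|^2+p\langle Bu,(A-\Lambda)u\rangle}{\|u\|^2}\leq\frac{p^2}2,\qquad(\log\|u\|)'\geq-\Lambda-|p|.
\end{equation*}
Hence a nonzero solution never vanishes.
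\end{proof}

\begin{lem}\label{vir}
Let $u$ solve \eqref{eq} and let $\xi$ solve $\xi'=(A+pB)\xi$ on an open interval. Then $m_0=\langle\xi,Bu\rangle$, $m_1=\langle\xi,Gu\rangle$ and $m_2=\langle\xi,Au\rangle$ satisfy
\begin{equation*}
m_0'=-4m_1,\qquad m_1'=2m_2-2pm_0-\xi_r(t,1)u_r(t,1),\qquad m_2'=4pm_1.
\end{equation*}
\end{lem}
\begin{proof}
The function $\xi$ solves \eqref{eq} in reversed time, so \eqref{reg} justifies the differentiation. The formulas then follow from
\begin{align*}
\langle Af,Bg\rangle-\langle Bf,Ag\rangle&=-4\langle f,Gg\rangle,\\
\langle Bf,Gg\rangle+\langle Gf,Bg\rangle&=-2\langle f,Bg\rangle,\\
\langle Af,Gg\rangle+\langle Gf,Ag\rangle&=2\langle f,Ag\rangle-f'(1)g'(1).
\end{align*}
These identities are obtained by integration by parts for finite sums of eigenfunctions, and extend to $f,g\in D(A)$ by density.
\end{proof}

Taking $p=0$, $u=\psi_j$ and $\xi=e^{\lambda_kt}\varphi_k$, we get
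\begin{equation}\label{coef}
(\lambda_k-\lambda_j)^2\langle B\varphi_j,\varphi_k\rangle=4\varphi_j'(1)\varphi_k'(1)\qquad(k\neq j).
\end{equation}
For $j=1$ and $\alpha<3/2$, this is the formula of \cite{cu} mentioned in the introduction. Since $\langle B\varphi_j,\varphi_j\rangle>0$, none of the numbers $\langle B\varphi_j,\varphi_k\rangle$ vanishes.

\subsection{The target space and the linear problem}
On holomorphic functions we let $\LL f=f''+(d-1)f'/z$. Recall that $H^4(Q)\subset C^2(\overline Q)$.

\begin{dfn}
We denote by $\HH$ the space of even holomorphic functions $f\in H^4(Q)$ that are real on $(-1,1)$ and satisfy $f(1)=\LL f(1)=0$, with the norm of $H^4(Q)$. We set $\NN=\{f\in\HH:f'(1)=0\}$.
\end{dfn}

Restriction to $(0,1)$ embeds $\HH$ in $D(A)$. Through \eqref{subs}, these are the spaces of the introduction.

For $m\geq0$, the operator $\LL$ is bounded from the even holomorphic functions in $H^{m+2}(Q)$ to those in $H^m(Q)$, and its kernel consists of the constants. It is also onto. Indeed, $\LL f=g$ is solved by $f'(z)/z=\int_0^1s^{d-1}g(sz)\,ds$. This function is in $H^m(Q)$ by Minkowski's inequality, and then so is $f''=g-(d-1)f'/z$. Consequently,
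\begin{equation}\label{iso}
\LL^2:\HH\to\BB_e\ \text{ is an isomorphism},
\end{equation}
where $\BB_e$ is the space of even elements of $\BB(Q)$ that are real on $(-1,1)$.

We need some facts on Bessel functions \cite{w}. The function $\JJ(z)=z^{-\nu}J_\nu(z)$ is even and entire, has only real zeros, and satisfies $|\JJ(z)|\leq\JJ(0)e^{|\im z|}$. With $\theta_\nu=(2\nu+1)\pi/4$, and for $|z|$ bounded away from zero,
\begin{align}
J_\nu(z)&=\sqrt{2/(\pi z)}\,\big(\cos(z-\theta_\nu)+O(|z|^{-1}e^{|\im z|})\big),&&\re z\geq0,\label{asJ}\\
H^{(1)}_\nu(z)&=\sqrt{2/(\pi z)}\,e^{i(z-\theta_\nu)}\big(1+O(|z|^{-1})\big),&&0\leq\arg z\leq\pi.\label{asH}
\end{align}
The Hankel functions satisfy $2J_\nu=H_\nu^{(1)}+H_\nu^{(2)}$ and $H^{(1)}_\nu(e^{i\pi}z)=-e^{-i\pi\nu}H^{(2)}_\nu(z)$.

Let $\zeta=A^{-1}1=(1-r^2)/(2d)$ and define
\begin{equation*}
\Psi h=\int_0^\infty h(s)e^{-sA}\zeta\,ds,\qquad\Phi_th=\int_0^th(s)e^{-(t-s)A}\zeta\,ds.
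\end{equation*}

\begin{prop}\label{lin}
$\Psi$ is a bounded operator from $L^2(0,\infty)$ onto $\HH$.
\end{prop}
\begin{proof}
Since $\Psi$ commutes with conjugation, we may complexify all spaces.

\emph{Step 1: Fourier transform in time.} Put $\omega_\pm=e^{\mp i\pi/4}$ and $b=1/\sqrt2$. For $\tau=\pm k^2$ with $k\geq0$, let $E_\tau(z)=\JJ(k\omega_\pm z)/\JJ(k\omega_\pm)$. Then $\LL E_\tau=i\tau E_\tau$ and $E_\tau(1)=1$. Hence $(i\tau+A)(E_\tau-1)=-i\tau$, which gives $(i\tau+A)^{-1}\zeta=A^{-2}E_\tau$. So, if $h(s)=\int_\RR g(\tau)e^{-i\tau s}d\tau$ with $g\in L^2(\RR)$ of compact support, then $\Psi h\in\HH$ and
\begin{equation*}
\LL^2\Psi h=\mathcal Eg:=\int_\RR g(\tau)E_\tau\,d\tau.
\end{equation*}
By \eqref{iso}, Plancherel's theorem and density, it is enough to prove that $\mathcal E$ is bounded from $L^2(\RR)$ onto $\BB_e$.

We can write $\mathcal Eg(z)=F_+(\omega_+z)+F_-(\omega_-z)$, where
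\begin{equation}\label{F}
F_\pm(w)=\int_0^\infty\phi_\pm(k)\JJ(kw)\,dk,\qquad\phi_\pm(k)=\frac{2k\,g(\pm k^2)}{\JJ(k\omega_\pm)}.
\end{equation}
Both rotations $w=\omega_\pm z$ map $Q$ onto $Q_0=\{w=x+iy:|x|<b,\ |y|<b\}$. By \eqref{asJ}, $|\JJ(k\omega_\pm)|$ is comparable to $(1+k)^{-\nu-1/2}e^{bk}$. Therefore $\|g\|_{L^2}^2$ is comparable to $N(\phi_+)+N(\phi_-)$, where
\begin{equation*}
N(\phi)=\int_0^\infty\frac{|\phi(k)|^2e^{2bk}}{k(1+k)^{2\nu+1}}\,dk.
\end{equation*}
When $N(\phi)<\infty$, the integral in \eqref{F} converges absolutely and is holomorphic for $|y|<b$. We drop the index $\pm$ when it plays no role.

\emph{Step 2: boundedness.} We show that $\|F\|^2_{L^2(Q_0)}\leq CN(\phi)$. The Cauchy--Schwarz inequality takes care of the disc $|w|\leq b/2$ and of the part $k\leq1$ of the integral. As $F$ is even, we are left with $k\geq1$, $|w|\geq b/2$ and $x\geq0$, where \eqref{asJ} applies. Use Plancherel's theorem in $x$ for the main term, and the Cauchy--Schwarz inequality in $k$ for the remainder. For fixed $y$, both terms have squared $L^2$ norm in $x$ at most
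\begin{equation*}
C\int_1^\infty|\phi(k)|^2k^{-2\nu-1}e^{2k|y|}\,dk.
\end{equation*}
The integral of this quantity over $|y|<b$ is at most $CN(\phi)$.

\emph{Step 3: surjectivity.} Let $f\in\BB_e$. Apply Theorem \ref{HO} to $e^{-z^4}f$, add the terms that come from opposite sides of $Q$, and take even parts. Since $\omega_\pm^4=-1$, we obtain
\begin{equation*}
f(z)=F_+(\omega_+z)+F_-(\omega_-z),\qquad F_\pm(w)=e^{-w^4}W_\pm(w),
\end{equation*}
where $W_\pm$ are even elements of the Bergman space of the strip $|y|<b$. They are bounded on narrower strips, so $F_\pm$ decay rapidly there. By Hankel's inversion formula, $F$ has the form \eqref{F} on the real axis, with
\begin{equation*}
\phi(k)=k^{\nu+1}\int_0^\infty F(x)x^{\nu+1}J_\nu(kx)\,dx
=\frac{k^{\nu+1}}2\int_{\RR+iy}F(w)w^{\nu+1}H_\nu^{(1)}(kw)\,dw.
\end{equation*}
For $y=0$ the second equality follows from the relations between Hankel functions. It extends to $0<y<b$ by Cauchy's theorem, because $w^{\nu+1}H^{(1)}_\nu(kw)$ is continuous in the closed upper half-plane.

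The first expression gives $|\phi(k)|\leq Ck^{2\nu+1}$, which controls the part $k\leq1$ of $N(\phi)$. For $k\geq1$ and $b/2<y<b$, the second expression and \eqref{asH} give
\begin{equation*}
\frac{e^{ky}|\phi(k)|}{k^{\nu+1/2}}\leq C\left|\int_\RR F(x+iy)(x+iy)^{\nu+1/2}e^{ikx}dx\right|+\frac Ck\|W(\cdot+iy)\|_{L^2(\RR)}.
\end{equation*}
By Plancherel's theorem,
\begin{equation*}
\int_1^\infty|\phi(k)|^2k^{-2\nu-1}e^{2ky}dk\leq C\|W(\cdot+iy)\|^2_{L^2(\RR)}.
\end{equation*}
Integrating over $y\in(b/2,b)$, we find $N(\phi)<\infty$. Thus $\phi_\pm$ define a function $g\in L^2(\RR)$, and $\mathcal Eg=f$ by analytic continuation.
\end{proof}

The next statement is a concrete instance of general facts on reachable spaces \cite{se,elt}.

\begin{cor}\label{sg}
\begin{enumerate}
\item[(a)] $e^{-tA}$ is a bounded $C^0$-semigroup on $\HH$. For $t>0$ it is a compact operator from $X$ to $\HH$. The span of the $\varphi_k$ is dense in $\HH$.
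\item[(b)] For $h\in L^2(0,T)$, the map $t\mapsto\Phi_th$ is continuous with values in $\HH$, and $\|\Phi_th\|_\HH\leq C\|h\|_{L^2(0,t)}$ with $C$ independent of $t$.
\item[(c)] $\Phi_T:L^2(0,T)\to\HH$ is onto for every $T>0$.
\end{enumerate}
\end{cor}
\begin{proof}
Extend $h$ by zero to negative times. Then $e^{-tA}\Psi h=\Psi(h(\cdot-t))$ and $\Phi_th=\Psi(h(t-\cdot))$. Since $\Psi$ has a bounded right inverse, this gives (b) and the first claim in (a). The rest of (a) follows from $\|\varphi_k\|_\HH\leq Ce^{2\sqrt{\lambda_k}}$, which makes the eigenfunction expansion of $e^{-tA}:X\to\HH$ converge in operator norm.

We have $\sum1/\lambda_k<\infty$ and $\inf(\lambda_{k+1}-\lambda_k)>0$. By \cite{fr}, there are $\sigma_k\in L^2(0,T)$ such that
\begin{equation}\label{bio}
\int_0^Te^{-\lambda_l(T-s)}\sigma_k(s)\,ds=\delta_{kl},\qquad\|\sigma_k\|_{L^2}\leq C_\varepsilon e^{\varepsilon\lambda_k}\quad\forall\,\varepsilon>0.
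\end{equation}
Also $|\langle\zeta,\varphi_k\rangle|=\lambda_k^{-2}|\varphi_k'(1)|=\sqrt2\lambda_k^{-3/2}$. Hence, for all $g\in X$,
\begin{equation*}
e^{-TA}g=\Phi_T\Big(\sum_ke^{-\lambda_kT}\frac{\langle g,\varphi_k\rangle}{\langle\zeta,\varphi_k\rangle}\sigma_k\Big).
\end{equation*}
Now (c) follows from $\Psi h=\Phi_T(h(T-\cdot))+e^{-TA}\Psi(h(T+\cdot))$.
\end{proof}

\subsection{Regularity of controlled solutions}
The operator $B$ does not preserve $\HH$, since $\LL(Bf)(1)=4f'(1)$ for $f\in\HH$. However, $\LL\zeta=-1$, and so
\begin{equation}\label{split}
Bf=\beta(f)\zeta+Kf,\qquad\beta(f)=-4f'(1),
\end{equation}
where $K$ is a bounded operator on $\HH$. Note that $\NN=\ker\beta$.

\begin{prop}\label{wp}
Let $T>0$ and $p\in L^2(0,T)$.
\begin{enumerate}
\item[(a)] The solution map $(u_0,p)\mapsto u$ is smooth from $\HH\times L^2(0,T)$ to $C([0,T];\HH)$, and is bounded on bounded sets. For $f\in\HH$, we have $U_p(T,t)f\to f$ in $\HH$ as $t\uparrow T$.
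\item[(b)] For $0\leq s<t\leq T$, the operator $U_p(t,s)$ is bounded from $X$ to $\HH$.
\end{enumerate}
In particular, every solution of \eqref{eq} belongs to $C((0,T];\HH)$.
\end{prop}
\begin{proof}
(a) Let $(\Gamma_pu)(t)=\int_0^tp(s)e^{-(t-s)A}Bu(s)\,ds$. By \eqref{split} and Corollary \ref{sg}, $\Gamma_p$ acts on $C([0,T];\HH)$, and
\begin{equation}\label{Gam}
\|(\Gamma_pu)(t)\|_\HH^2\leq C_T^2\int_0^tp(s)^2\|u(s)\|_\HH^2\,ds.
\end{equation}
By iteration, $\Gamma_p^n$ has norm at most $(C_T\|p\|_{L^2})^n/\sqrt{n!}$. So $I+\Gamma_p$ is invertible, and $u=(I+\Gamma_p)^{-1}(e^{-tA}u_0)$ has the stated properties. The same estimates on $[t,T]$ give
\begin{equation*}
\|U_p(T,t)f-e^{-(T-t)A}f\|_\HH\leq C\|p\|_{L^2(t,T)}\|f\|_\HH,
\end{equation*}
which proves the last claim.

(b) By the closed graph theorem, it suffices to show that $u(t_1)\in\HH$ for every solution $u$ and every $t_1>0$. By \eqref{reg}, there is $t_0<t_1$ such that $f=u(t_0)\in D(A^2)$ and the lens transform based at $t_0$ is defined on $[t_0,t_1]$, with $2/3\leq\rho\leq3/2$.

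Let $\tilde A$ be the analogue of $A$ on $(0,2)$. Since $f$ is of class $H^4$ near $r=1$, it has an extension $\tilde f\in D(\tilde A^2)$. The function $v(\tau)=e^{-\tau\tilde A}\tilde f$ belongs to $C([0,\infty);D(\tilde A^2))\cap L^2(0,\infty;D(\tilde A^{5/2}))$. For $\tau>0$ it is smooth, and it is even and entire in $r$. Define $Y$ on $[t_0,t_1]\times(0,1]$ by \eqref{lens}. Then $Y(t_0)=f$, $Y_t=\LL Y-pr^2Y$ and
\begin{equation*}
Y\in C([t_0,t_1];X\cap H^4(\tfrac34,1))\cap L^2(t_0,t_1;H^5(\tfrac34,1)).
\end{equation*}
The traces $y_0=Y(\cdot,1)$ and $y_1=\LL Y(\cdot,1)$ are continuous and vanish at $t_0$. Their derivatives
\begin{equation*}
y_0'=y_1-py_0,\qquad y_1'=\LL^2Y(\cdot,1)-p\,\LL(r^2Y)(\cdot,1)
\end{equation*}
are in $L^2(t_0,t_1)$.

Put $Z=Y-y_0+y_1\zeta$. For $t>t_0$, $Z(t)$ is even and entire with $Z(t,1)=\LL Z(t,1)=0$, so $Z(t)\in\HH$. The difference $w=u-Z$ satisfies $w(t_0)=0$ and
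\begin{equation*}
w'+Aw+pBw=-(y_1'+2d\,py_0)\zeta-py_1r^2\zeta.
\end{equation*}
Since $r^2\zeta\in\HH+\RR\zeta$, Corollary \ref{sg} shows that the Duhamel integral of the right-hand side is in $C([t_0,t_1];\HH)$. Inverting $I+\Gamma_p$, we get $w\in C([t_0,t_1];\HH)$. Hence $u(t_1)=w(t_1)+Z(t_1)\in\HH$.
\end{proof}

\section{Main result}\label{s3}
We state the result for \eqref{eq}. By \eqref{subs}, it holds in the same form for \eqref{sys}, with $L^2(0,1)$ in place of $X$.

\begin{thm}\label{main}
Let $\alpha\in[0,2)$. There is a set $\KK\subset\NN$, which is a countable union of compact subsets of $\HH$, such that the following holds.
\begin{enumerate}
\item[(i)] For every $u_0\in X$, we have $S(u_0)\subset(\HH\setminus\NN)\cup\KK$. The set $S(u_0)\setminus\NN$ is open in $\HH$ and is contained in $\bigcup_{T<\varepsilon}S_T(u_0)$ for every $\varepsilon>0$. If $u_0\geq0$ and $u_0\neq0$, then $S(u_0)$ does not meet $\NN$, and so is open in $\HH$.
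\item[(ii)] Let $j\geq1$ and $T>0$. On a neighborhood of $(\varphi_j,\psi_j(T))$ in $X\times\HH$ there is a smooth map $(u_0,f)\mapsto p\in L^2(0,T)$, vanishing at that point, such that $u(T;u_0,p)=f$.
\item[(iii)] Let $f\in\HH\setminus\NN$. There is an open dense set of states $u_0\in X$, containing all but finitely many $\varphi_j$, such that $f\in S_T(u_0)$ for all $T>0$.
\item[(iv)] There is a dense $G_\delta$ set $\mathcal R\subset X$ such that \eqref{glob} holds for every $u_0\in\mathcal R$, while $S(u_0)$ is nowhere dense in $X$ for every $u_0\notin\mathcal R$.
\end{enumerate}
\end{thm}

The set $\KK$ is meager in $\NN$, so the hyperplane $\NN$ cannot be included among the targets. The proof of the theorem occupies the next four subsections.

\subsection{Controllability along a trajectory}
\begin{prop}\label{loc}
Let $\bar u$ solve \eqref{eq} on $[0,T]$ with a control $\bar p\in L^2(0,T)$, and assume that $\bar u(T)\notin\NN$. Then there are neighborhoods $O$ of $\bar u(0)$ in $X$ and $O'$ of $\bar u(T)$ in $\HH$ such that every $g\in O$ can be steered to every $f\in O'$ in a time less than $2T$.
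\end{prop}
\begin{proof}
We may keep the control $\bar p$ on an initial interval and then restart the clock. So, by Proposition \ref{wp}, we may assume that $\bar u\in C([0,T];\HH)$ and that $\beta(\bar u)$ does not vanish on $[0,T]$.

Let $t_1=T/3$ and $t_2=2T/3$. For $g\in X$, $\theta\in(0,2)$, $p_1\in L^2(0,t_1)$ and $p_2\in L^2(t_2,T)$, set
\begin{equation*}
E(g,\theta,p_1,p_2)=U_{p_2}(T,t_2)\,U_{\bar p}(t_2,t_1)\,v(t_1),
\end{equation*}
where $v'+\theta(A+p_1B)v=0$ and $v(0)=g$. Rescaling time on the first interval, we see that this state belongs to $S_{T+(\theta-1)t_1}(g)$.

The operators $v\mapsto(v'+\theta(A+p_1B)v,v(0))$ are isomorphisms from the space $H^1(0,t_1;V')\cap L^2(0,t_1;V)$ to $L^2(0,t_1;V')\times X$, and depend polynomially on $(\theta,p_1)$. Hence $v(t_1)\in X$ is a smooth function of $(g,\theta,p_1)$. By Proposition \ref{wp}, $E$ is smooth with values in $\HH$. By the implicit function theorem, it suffices to prove that its differential in $(\theta,p_1,p_2)$ at $(\bar u(0),1,\bar p,\bar p)$ is onto.

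\emph{Step 1: the range is closed.} The derivative in $p_2$ in the direction $q$ is $w(T)$, where $w'+(A+\bar pB)w=-qB\bar u$ and $w(t_2)=0$. We have $\sup_t\|w(t)\|_\HH\leq C\|q\|_{L^2}$ and, by \eqref{split},
\begin{equation*}
w(T)=-\int_{t_2}^Tq\,\beta(\bar u)\,e^{-(T-s)A}\zeta\,ds-\int_{t_2}^Te^{-(T-s)A}(qK\bar u+\bar pBw)\,ds.
\end{equation*}
As an operator acting on $q$, the first integral is onto $\HH$ by Corollary \ref{sg}(c). The second one is compact. Indeed, its part over $(t_2,T-\varepsilon)$ factors through $e^{-\varepsilon A}:X\to\HH$, and by \eqref{Gam} the remaining part has norm at most $C(\sqrt\varepsilon+\|\bar p\|_{L^2(T-\varepsilon,T)})$.

Therefore the range of $\partial_{p_2}E$ is closed and has finite codimension. The range of the full differential contains it, and so is closed too.

\emph{Step 2: the range is dense.} Let $\ell\in\HH'$ vanish on the range. By Proposition \ref{wp}(b), for $t<T$ there is $\xi(t)\in X$ such that
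\begin{equation*}
\langle\xi(t),g\rangle=\ell(U_{\bar p}(T,t)g)\qquad\forall\,g\in X.
\end{equation*}
Since $\xi(s)=U_{\bar p}(t,s)^*\xi(t)$ for $s<t$, we have $\xi'=(A+\bar pB)\xi$. Let $m_0,m_1,m_2$ be the functions of Lemma \ref{vir} for the pair $\xi,\bar u$. Variations of $p_1$ and of $\theta$ give, respectively,
\begin{equation*}
m_0=0\ \text{ on }(0,t_1),\qquad\int_0^{t_1}(m_2+\bar pm_0)\,dt=0.
\end{equation*}
By Lemma \ref{vir}, $m_1=0$ and $m_2$ is constant on $(0,t_1)$. The second condition shows that this constant is zero. The equation for $m_1'$ now reads $\xi_r(t,1)\bar u_r(t,1)=0$, so $\xi_r(t,1)=0$ on $(0,t_1)$.

Lemma \ref{uc}, in reversed time, gives $\xi=0$ on $(0,T)$. Thus $\ell(U_{\bar p}(T,t)f)=0$ for all $f\in\HH$ and $t<T$. Letting $t\uparrow T$, we conclude that $\ell=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Take $\bar u=\psi_j$ and $\bar p=0$ in the above proof, and keep $\theta=1$ and $p_1=0$. By Step 1, $\partial_{p_2}E$ has closed range. Choose $q(s)=e^{\lambda_js}\sigma_k(s)$, with $\sigma_k$ as in \eqref{bio} for the interval $(t_2,T)$. Then $w(T)=-\langle B\varphi_j,\varphi_k\rangle\varphi_k$, which is not zero by \eqref{coef}. So the range contains all the $\varphi_k$, and equals $\HH$ by Corollary \ref{sg}(a). We conclude by the implicit function theorem on the orthogonal complement of the kernel.
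\end{proof}

Next we show that Proposition \ref{loc} applies to every target outside $\NN$.

\begin{prop}\label{back}
Every $f\in\HH\setminus\NN$ belongs to $S(g)$ for some $g\in\HH$.
\end{prop}
\begin{proof}
Let $R:\HH\to L^2(0,\infty)$ be a bounded linear right inverse of $\Psi$. For $\phi\in\HH$ and $0\leq t\leq T$, put
\begin{equation*}
h_\phi(t)=(R\phi)(T-t),\qquad v_\phi(t)=\Psi\big((R\phi)(T-t+\cdot)\big).
\end{equation*}
Then $v_\phi(t)=e^{-tA}v_\phi(0)+\Phi_th_\phi$ and $v_\phi(T)=\phi$. The linear maps $\phi\mapsto h_\phi\in L^2(0,T)$ and $\phi\mapsto v_\phi\in C([0,T];\HH)$ are bounded uniformly in $T$. Moreover, $\sup_t\|v_f(t)-f\|_\HH\to0$ as $T\to0$.

Choose a ball of $\HH$ centered at $f$ on which $|\beta|$ is bounded away from zero. On this ball, $g\mapsto Kg/\beta(g)$ is bounded and Lipschitz. Given $w\in C([0,T];\HH)$, set
\begin{equation*}
\phi=f-w(T),\qquad u=v_\phi+w,\qquad(\mathcal Fw)(t)=\int_0^th_\phi(s)\,e^{-(t-s)A}\frac{Ku(s)}{\beta(u(s))}\,ds.
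\end{equation*}
Fix $\eta>0$ so small that $u$ stays in the ball whenever $\sup_t\|w(t)\|_\HH\leq\eta$ and $T$ is small. On this set of functions $w$, the Cauchy--Schwarz inequality shows that $\mathcal F$ is bounded by $C\sqrt T$ and has Lipschitz constant at most $C\sqrt T$. So $\mathcal F$ has a fixed point when $T$ is small.

For this fixed point, let $p=-h_\phi/\beta(u)\in L^2(0,T)$. By \eqref{split},
\begin{equation*}
u(t)=e^{-tA}u(0)-\int_0^tp(s)e^{-(t-s)A}Bu(s)\,ds,
\end{equation*}
and $u(T)=\phi+w(T)=f$.
\end{proof}

\subsection{Dilations and contraction of time}
For $g,f\in X$, let $\vartheta(g,f)\in[0,\infty]$ be the infimum of the times $T$ such that $f$ lies in the closure in $X$ of $\bigcup_{t<T}S_t(g)$. Since the propagators are bounded on $X$, $\vartheta$ satisfies the triangle inequality. Moreover,
\begin{equation}\label{lsc}
f_n\rightharpoonup f\text{ weakly in }X\quad\Longrightarrow\quad\vartheta(g,f)\leq\liminf\vartheta(g,f_n).
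\end{equation}
For strong convergence this is clear. The weak case follows because $e^{-\varepsilon A}f_n\to e^{-\varepsilon A}f$ strongly for each $\varepsilon>0$, and $e^{-\varepsilon A}f\to f$ as $\varepsilon\to0$.

For $\rho>0$, define $(D_\rho g)(r)=\rho^{d/2}g(\rho r)$ on $(0,1)$, where $g$ is extended by zero. Then $D_{1/\rho}=D_\rho^*$.

We shall use Kato's product formula in the following form \cite{ka,ms}. Let $\tilde A$ be self-adjoint and bounded below. Let $\Pi$ be the orthogonal projection onto a closed subspace, and assume that the elements of this subspace that lie in the form domain of $\tilde A$ are dense in it. Then, strongly on this subspace,
\begin{equation}\label{kato}
(\Pi e^{-T\tilde A/n}\Pi)^n\to e^{-T\tilde A_\Pi}\qquad(n\to\infty),
\end{equation}
where $\tilde A_\Pi$ is the operator associated with the restricted form.

\begin{prop}\label{fast}
For every $g\in X$, we have $\vartheta(g,D_\rho g)=0$ for all $\rho>0$, and $\vartheta(g,f)=0$ for all $f\in S(g)$.
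\end{prop}
\begin{proof}
\emph{Step 1: multiplications.} The control $-a/\delta$ on $(0,\delta)$ produces the operator $e^{-\delta A+aB}$. It converges strongly to $e^{aB}$ as $\delta\to0$, by Duhamel's formula on $D(A)$ and density. Hence $\vartheta(g,e^{aB}g)=0$ for all $a\in\RR$.

\emph{Step 2: dilations.} Let $\rho=e^\sigma\geq1$ and $a=\sigma/(4\delta)$. As in \cite{bp}, consider
\begin{equation*}
M_\delta=e^{-aB}e^{-\delta(A+4a^2B)}e^{aB}.
\end{equation*}
By Step 1, $\vartheta(g,M_\delta g)\leq\delta$ and $\vartheta(g,M_\delta^*g)\leq\delta$. By \eqref{comm}, $M_\delta$ is the value at time one of the semigroup generated by $-\delta A+\sigma G$ on $D(A)$. This is a semigroup of contractions, because $G$ is skew-symmetric.

If $g\in C_c^\infty(0,1)$, then $y(s)=D_{e^{\sigma s}}g$ stays in $C_c^\infty(0,1)$ and solves $y'=\sigma Gy$. Therefore
\begin{equation*}
\|M_\delta g-D_\rho g\|\leq\delta\int_0^1\|Ay(s)\|\,ds.
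\end{equation*}
It follows that $M_\delta\to D_\rho$ strongly, and so $M_\delta^*\to D_{1/\rho}$ weakly. By \eqref{lsc}, this proves the first claim.

\emph{Step 3: contraction of time.} Fix $c\in\RR$, $T>0$ and $\rho>1$. Let $\tilde A$ be the operator $-\LL+cr^2$ on $L^2((0,\rho),r^{d-1}dr)$, with a Dirichlet condition at $\rho$. Let $\Pi$ be multiplication by the indicator function of $(0,1)$. The restricted form has domain $V$, so $\tilde A_\Pi=A+cB$. A change of scale gives, on $X$,
\begin{equation*}
\Pi e^{-s\tilde A}\Pi=D_{1/\rho}\,e^{-s\rho^{-2}(A+c\rho^4B)}\,D_\rho.
\end{equation*}
By Step 2, $\vartheta\big(g,(\Pi e^{-T\tilde A/n}\Pi)^ng\big)\leq T/\rho^2$ for all $n$. Letting $n\to\infty$ by \eqref{kato}, and then $\rho\to\infty$, we get $\vartheta(g,e^{-T(A+cB)}g)=0$.

By the triangle inequality, $\vartheta(g,U_p(T,0)g)=0$ for all step functions $p$. The general case follows by density and \eqref{lsc}.
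\end{proof}

\subsection{Arbitrary initial states}
\begin{proof}[Proof of Theorem \ref{main}(i)]
By Proposition \ref{wp}, $S(u_0)\subset\HH$. Let $\bar u$ be a solution with $\bar u(0)=u_0$ and $\bar u(T)\notin\NN$, and let $0<\varepsilon<T$. Apply Proposition \ref{loc} on $[T-\varepsilon,T]$ to obtain neighborhoods $O$ of $\bar u(T-\varepsilon)$ and $O'$ of $\bar u(T)$. By Proposition \ref{fast}, $u_0$ can be steered into $O$ in a time less than $\varepsilon$. Hence $O'\subset\bigcup_{t<3\varepsilon}S_t(u_0)$. This proves both assertions on $S(u_0)\setminus\NN$.

To define $\KK$, fix $n\geq1$ and put $T=1/n$. Consider the solutions on $[0,T]$ such that
\begin{equation*}
\|u(0)\|_\HH\leq n,\qquad\|p\|_{L^2(0,T)}\leq1,\qquad u(T)\in\NN,
\end{equation*}
and let $\KK_n$ be the set of their final states. Since solutions are continuous in $\HH$ at positive times, every element of $S(u_0)\cap\NN$ belongs to some $\KK_n$.

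These solutions are bounded in $C([0,T];\HH)$, and hence in $H^1(0,T;X)$. Interpolation near $r=1$ gives $|\beta(f)|\leq\eta\|Af\|+C_\eta\|f\|$ for all $\eta>0$. So the functions $\beta(u(\cdot))$ are equicontinuous, and they all vanish at $T$. By \eqref{split} and Corollary \ref{sg},
\begin{equation*}
\|u(T)-e^{-\varepsilon A}u(T-\varepsilon)\|_\HH\leq C\Big(\sup_{[T-\varepsilon,T]}|\beta(u)|+\sqrt\varepsilon\Big),
\end{equation*}
and the right-hand side tends to zero with $\varepsilon$, uniformly in $u$. Since $e^{-\varepsilon A}$ is compact, $\KK_n$ is totally bounded in $\HH$. We take $\KK=\bigcup_n\overline{\KK_n}$.

Finally, let $u_0\geq0$ and $u_0\neq0$. The function $v(t)=\exp(\int_0^t|p|)\,u(t)$ solves $v'+Av=(|p|-pr^2)v$, where the coefficient is nonnegative. Therefore $v(T)\geq e^{-TA}u_0$. Both sides vanish at $r=1$, where the right-hand side has a negative derivative by Hopf's lemma. Hence $u_r(T,1)<0$.
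\end{proof}

\subsection{Generic initial states}
We shall pass through eigenfunctions on the way from $u_0$ to the target. Part (a) of the next lemma is proved by moving along a family of equilibrium directions, in the spirit of \cite{ct}.

\begin{lem}\label{eig}
Let $j\geq1$.
\begin{enumerate}
\item[(a)] $s\varphi_j\in S(\varphi_j)$ for all $s>0$.
\item[(b)] $\varphi_j\in S_T(\varphi_j)$ for all $T>0$.
\item[(c)] The closure of $S(\varphi_j)$ in $X$ contains the span of $\varphi_1,\dots,\varphi_{j-1}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) For $c\in\RR$, let $\lambda^c$ be the $j$th eigenvalue of $A+cB$. By the min-max principle, $\lambda^c$ is continuous in $c$ and is negative when $-c$ is large. By Proposition \ref{wp}(b), a corresponding eigenfunction lies in $\HH$. It is therefore a multiple of the even solution $y=\sum a_nz^{2n}$ of $\LL y=(cz^2-\lambda^c)y$, given by
\begin{equation*}
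a_{-1}=0,\qquad a_0=1,\qquad2n(2n+d-2)a_n=ca_{n-2}-\lambda^ca_{n-1}.
\end{equation*}
The series converges locally uniformly in $(z,c)\in\CC\times\RR$. So $\varphi^c=y/\|y\|$ is a continuous function of $c$ with values in $\HH$, and $\varphi^0=\varphi_j$. Uniqueness for the Cauchy problem at $r=1$ shows that $\varphi^c\notin\NN$.

Write $c_1\to c_2$ if $S(\varphi^{c_1})$ contains a positive multiple of $\varphi^{c_2}$. This relation is transitive, because \eqref{eq} is linear in the state. Proposition \ref{loc}, applied to $\bar u=e^{-\lambda^ct}\varphi^c$, gives $c_1\to c_2$ whenever $c_1$ and $c_2$ are close to $c$. Since $\RR$ is connected, $c_1\to c_2$ for all $c_1,c_2$.

Now choose $c$ with $\lambda^c<0$. Go from $\varphi_j$ to a positive multiple of $\varphi^c$, apply the constant control $c$ for a long time, and go back. This produces arbitrarily large multiples of $\varphi_j$. The free motion then gives all the smaller positive ones.

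(b) The set $\mathcal T=\{T>0:\varphi_j\in S_T(\varphi_j)\}$ is closed under addition. Let $\varepsilon>0$. By (a) and Theorem \ref{main}(i), we can steer $\varphi_j$ to $e^{\lambda_j\varepsilon}\varphi_j$ in some time $t_0<\varepsilon$. By Theorem \ref{main}(ii) and linearity, this state can be steered in time $\varepsilon$ to $e^{\lambda_j\eta}\varphi_j$, for every small $\eta\geq0$. The free motion then reaches $\varphi_j$ in time $\eta$. So $\mathcal T\cap(0,3\varepsilon)$ contains an open interval for every $\varepsilon>0$.

Given $T>0$, choose an open interval $I\subset\mathcal T\cap(0,T)$ and a number $t\in\mathcal T$ smaller than its length. Then $T-nt\in I$ for some $n\geq1$, and so $T\in\mathcal T$.

(c) By (a), $S(\varphi_j)$ is invariant under multiplication by positive numbers. By Theorem \ref{main}(i), it contains a neighborhood of $\varphi_j$ in $\HH$. Let $g=\sum_{k<j}g_k\varphi_k$ and $\varepsilon>0$. For large $t$,
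\begin{equation*}
\varepsilon e^{\lambda_jt}\Big(\varphi_j+\frac1\varepsilon\sum_{k<j}e^{(\lambda_k-\lambda_j)t}g_k\varphi_k\Big)\in S(\varphi_j).
\end{equation*}
The free motion takes this state to $\varepsilon\varphi_j+g$ in time $t$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii) and (iv)]
For $f\in\HH\setminus\NN$, let
\begin{equation*}
\OO(f)=\{g\in X:f\in S(g)\}.
\end{equation*}
This set is open in $X$ by Proposition \ref{loc}, and nonempty by Proposition \ref{back}. Since it is open, concatenation of controls gives
\begin{equation}\label{abs}
\overline{S(u_0)}\cap\OO(f)\neq\emptyset\quad\Longrightarrow\quad u_0\in\OO(f),
\end{equation}
where the closure is taken in $X$.

Put $\OO_j=\OO(\varphi_j)$. By Lemma \ref{eig}(a), $\OO_j$ contains $\varphi_j$ and is invariant under multiplication by positive numbers. We claim that it is dense. Suppose that $u_0(r)=\varphi_j(r/\varepsilon)$ on $(0,\varepsilon)$ for some $\varepsilon\in(0,1)$, with arbitrary values on $(\varepsilon,1)$. Then $D_\varepsilon u_0=\varepsilon^{d/2}\varphi_j\in\OO_j$, and $D_\varepsilon u_0\in\overline{S(u_0)}$ by Proposition \ref{fast}. So $u_0\in\OO_j$ by \eqref{abs}. Functions of this kind are dense in $X$, which proves the claim.

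Now let $f\in\HH\setminus\NN$. The nonempty open set $\OO(f)$ contains a linear combination of $\varphi_1,\dots,\varphi_{j_0-1}$ for some $j_0$. By Lemma \ref{eig}(c) and \eqref{abs}, $f\in S(\varphi_j)$ for all $j\geq j_0$.

Let $j\geq j_0$, $u_0\in\OO_j$ and $T>0$. By Theorem \ref{main}(i), there are $T_1,T_2<T/2$ such that $\varphi_j\in S_{T_1}(u_0)$ and $f\in S_{T_2}(\varphi_j)$. Between these two motions, insert the loop of duration $T-T_1-T_2$ given by Lemma \ref{eig}(b). We obtain $f\in S_T(u_0)$. This proves (iii), with the open dense set $\bigcup_{j\geq j_0}\OO_j$.

Finally, $\mathcal R=\bigcap_{j\geq1}\OO_j$ is a dense $G_\delta$ set by Baire's theorem. For $u_0\in\mathcal R$, the above argument and (i) give \eqref{glob}. If $u_0\notin\mathcal R$, then $u_0\notin\OO_j$ for some $j$. By \eqref{abs}, $\overline{S(u_0)}$ does not meet the dense set $\OO_j$, so it has empty interior.
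\end{proof}

\begin{ex}
Let $(k_n)_{n\geq1}$ be a sequence of positive integers that takes each value infinitely often, and set
\begin{equation*}
u_0(r)=\JJ(n!\,j_{\nu,k_n}r)\qquad\text{for }\frac1{(n+1)!}<r\leq\frac1{n!},\quad n\geq1.
\end{equation*}
This function is bounded. Along the indices with $k_n=j$, the functions $u_0(\cdot/n!)$ converge in $X$ to a positive multiple of $\varphi_j$. So $D_{1/n!}u_0\in\OO_j$ for some $n$, and $u_0\in\OO_j$ by Proposition \ref{fast} and \eqref{abs}. Hence $u_0\in\mathcal R$.
\end{ex}

\subsection{An obstruction for the ground state}
Theorem \ref{main} does not identify the open set $S(u_0)\setminus\NN$ when $u_0\notin\mathcal R$. One might expect $S(\varphi_1)$ to consist of all the positive elements of $\HH\setminus\NN$. We end by showing that this is false.

\begin{prop}
If $f$ lies in the closure of $S(\varphi_1)$ in $X$, then $f\geq0$ and $s\mapsto f(\sqrt s)$ is log-concave on $(0,1)$, after a change on a null set.
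\end{prop}
\begin{proof}
The functions with these properties form a closed subset $\mathcal C$ of $X$, which is invariant under $e^{aB}$. It contains $\varphi_1$, since $\varphi_1(\sqrt s)=\varphi_1(0)\prod_k(1-\lambda_1s/\lambda_k)$. Let $P_t$ be the semigroup generated by $\LL$ on $L^2((0,\infty),r^{d-1}dr)$, and let $\Pi$ be the restriction to $(0,1)$. By \eqref{kato}, Trotter's formula and the density of step controls, it suffices to show that $\Pi P_t$ preserves $\mathcal C$.

We use a Poisson mixture, as is customary for noncentral chi-square laws (compare \cite{fro}). Let $f\in\mathcal C\setminus\{0\}$ be extended by zero. The kernel of $P_t$ is $(2t)^{-1}(rr')^{-\nu}e^{-(r^2+r'^2)/4t}I_\nu(rr'/2t)$. Expanding $I_\nu$, we get $(P_tf)(\sqrt s)=e^{-s/4t}g(s/4t)$, where
\begin{equation*}
g(x)=\sum_{n\geq0}\frac{a_n}{n!}x^n,\qquad a_n=\frac1{\Gamma(n+\nu+1)}\int_0^\infty y^{n+\nu}e^{-y}f(\sqrt{4ty})\,dy>0.
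\end{equation*}
If $F$ is log-concave and integrable on $(0,\infty)$, then $q\mapsto\Gamma(q+1)^{-1}\int_0^\infty y^qF(y)\,dy$ is log-concave on $[0,\infty)$ (see \cite{bo}). Hence $a_{n+1}/a_n$ is nonincreasing.

The coefficient of $x^n/n!$ in $(g')^2-gg''$ is $\sum_k\binom nk\delta_k$, where
\begin{equation*}
\delta_k=a_{k+1}a_{n+1-k}-a_ka_{n+2-k}.
\end{equation*}
We have $\delta_{n+1-k}=-\delta_k$, and $\delta_k\geq0$ for $2k\leq n+1$. So this coefficient equals
\begin{equation*}
\sum_{0\leq2k<n+1}\left[\binom nk-\binom n{k-1}\right]\delta_k\geq0.
\end{equation*}
Thus $g$ is log-concave on $(0,\infty)$, and $\Pi P_tf\in\mathcal C$.
\end{proof}

For instance, $\varphi_1+M(1-r^2)^3(2r^2-1)^2$ belongs to $\HH\setminus\NN$ and is positive on $(0,1)$ for all $M>0$. When $M$ is large it is not unimodal, so it cannot even be approached from $\varphi_1$. By Theorem \ref{main}(iii), it is attained exactly, in any time, from every eigenfunction of sufficiently high index.

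\end{document}
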